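# A Demand-Driven Type-Based HFL Model Checking Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking for order-$k$ formulas of higher-order modal fixpoint logic (HFL) is $k$-EXPTIME complete. Hosoi, Kobayashi and Tsukada gave a saturation algorithm that avoids this cost in experiments by solving only a subgame of a typability game. Their theorem guarantees correctness, but does not say when the subgame is small. We give an algorithm with the same correctness guarantee and a bound for each instance. The bound uses a semantic parameter $N$: the number of observationally distinct calls made by lazy evaluation of the fixpoint approximants, when functions in the same position are tried on each other's arguments. The algorithm never keeps more than $N$ types. For each fixed order, it runs in time polynomial in the input size and $N$, apart from solving parity games of polynomial size. Arity and fixpoint alternation are unrestricted. For every $k\ge1$ we give order-$k$ instances on which it takes polynomial time, whereas saturation does not run in $(k-1)$-fold exponential time, even if types are pruned by subtyping.

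## 1 Introduction

HFL, introduced by Viswanathan and Viswanathan [21], adds simply typed functions, and fixpoints of such functions, to the modal $\mu$-calculus. Many verification problems for functional programs reduce to its model checking problem [15]. For formulas of order $k\ge1$, that problem is $k$-EXPTIME complete, even for a fixed formula [4]. An efficient algorithm must therefore exploit some property of the instance.

Hosoi, Kobayashi and Tsukada [12] gave the first practical algorithm. It computes a set of intersection types by saturation and solves the typability game of Kobayashi, Lozes and Bruse [14] restricted to those types. Their main theorem states that this procedure terminates with the right answer; its efficiency is supported by experiments. Bruse, Kreiker, Lange and Sälzer [8] later gave a local algorithm, which evaluates a fixpoint only on the arguments that arise. It still represents each functional argument by its complete table, which is exponentially large already at order 2.

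In this paper we strengthen the theorem of [12] by a quantitative guarantee. To a finite transition system $\mathcal L$ and an equation system $\mathcal E$ we associate a number $N$ that counts the calls made by lazy evaluation of the fixpoint approximants. Functions in the same position are tried on each other's arguments, and two calls are identified if no call that arises can tell their arguments apart. We give an algorithm with the following properties.

- It decides whether $\mathcal L\models\mathcal E$, and returns at most $N$ type bindings whose subgame has the same winner as the full typability game (Theorem 3).
- For each fixed order, its running time is polynomial in $|\mathcal L|+|\mathcal E|+N$, apart from solving parity games of polynomial size. The total time is thus polynomial for bounded alternation. With a recently announced polynomial-time parity game solver [10], it is polynomial for arbitrary alternation (Corollary 1).
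- For every $k\ge1$ there are order-$k$ instances on which it takes polynomial time, while the algorithm of [12] is not even $(k-1)$-fold exponential. This remains true if that algorithm uses exact flow information and prunes types by subtyping (Theorem 4).

We also show that such a bound is impossible if $N$ counts only the calls made at the final values of the fixpoints (Theorem 5). To our knowledge, no earlier algorithm for all orders has a bound of this kind. We do not claim that the new algorithm is faster than saturation on every input, and we have not implemented it.

The algorithm must compare functional arguments without writing them down. It must also discover the calls of the approximants without enumerating the approximants. We handle both problems with one table of types, which yields a lower and an upper estimate of the semantics. Where the estimates differ, a descent through the nested fixpoints finds a call that the table lacks.

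Section 2 fixes notation and recalls earlier results. Section 3 defines $N$ and the algorithm, and Section 4 proves the main theorem. Section 5 gives the lower bounds. Related work and conclusions follow in Sections 6 and 7.

## 2 Preliminaries

### 2.1 HFL Model Checking

A *labeled transition system* (LTS) $\mathcal L$ has a finite set $Q$ of states, finitely many transitions $q\xrightarrow{a}q'$, and an initial state $q_0$.

*Kinds* have the form $\eta=\eta'_1\to\cdots\to\eta'_\ell\to\mathtt o$ with arity $\ell\ge0$. The order of $\eta$ is $0$ if $\ell=0$, and $1+\max_i\mathit{order}(\eta'_i)$ otherwise. We put $D_{\mathtt o}=2^Q$, and let $D_{\eta\to\eta'}$ be the lattice of monotone functions $D_\eta\to D_{\eta'}$ with the pointwise order $\sqsubseteq$.

As in [12, 14], a formula is given as a *hierarchical equation system* (HES)
$$\mathcal E=(F_1:\eta_1=_{\alpha_1}\varphi_1;\ \dots;\ F_n:\eta_n=_{\alpha_n}\varphi_n),\qquad \eta_1=\mathtt o,\quad \alpha_j\in\{\mu,\nu\}.$$
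Here $\varphi_j=\lambda X_1\ldots X_\ell.\psi_j$. The body $\psi_j$ is a well-kinded formula of kind $\mathtt o$, built from variables, application, $\mathtt{true}$, $\mathtt{false}$, $\lor$, $\land$, $\langle a\rangle$ and $[a]$. Bound variables are distinct. The *order* of $\mathcal E$ is the largest order of an $\eta_j$, and the size $|\mathcal E|$ includes the kinds, written out in full. We write $[\![\varphi]\!]\rho$ for the usual meaning of a fixpoint-free formula in an environment $\rho$.

A formula is *compound* if its outermost symbol is a constant or a connective. At a state $q$ it has an ordered list of *children*:

| disjunctive | conjunctive | children at $q$ |
|---|---|---|
| $\mathtt{false}$ | $\mathtt{true}$ | none |
| $\psi\lor\psi'$ | $\psi\land\psi'$ | $(\psi,q),(\psi',q)$ |
| $\langle a\rangle\psi$ | $[a]\psi$ | all $(\psi,q')$ with $q\xrightarrow{a}q'$, in a fixed order |

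A disjunctive formula holds at $q$ if some child holds, and a conjunctive one if all children hold.

We shall solve equations over several lattices. Let $L_1,\dots,L_n$ be finite lattices and let $f_j:\prod_iL_i\to L_j$ be monotone. A *prefix* is an element of $L_1\times\dots\times L_j$ for some $0\le j\le n$. The empty prefix is $\epsilon$. If $p$ has length $n$, put $\mathrm{Sol}_f(p)=p$. If $p$ has length $j-1<n$, put
$$\mathrm{Sol}_f(p)=\mathrm{Sol}_f(p,x^*),\qquad x^*=\alpha_j x.\,f_j(\mathrm{Sol}_f(p,x)).$$
We omit the subscript when $f_j=[\![\varphi_j]\!]$. Then $\mathcal L\models\mathcal E$ means $q_0\in\mathrm{Sol}(\epsilon)_1$.

Let $\Omega_1\ge\dots\ge\Omega_n\ge0$ be the least numbers such that $\Omega_j$ is even exactly when $\alpha_j=\nu$. We use the standard correspondence between fixpoints and parity games [2, 5].

**Fact 1.** *Suppose that each $L_j$ is a finite powerset. Consider the following game. At a position $(j,b)$, of priority $\Omega_j$, player 0 chooses a tuple $z$ with $b\in f_j(z)$. Player 1 then chooses a position $(j',b')$ with $b'\in z_{j'}$. A player who cannot move loses, and player 0 wins an infinite play if the largest priority seen infinitely often is even.*

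*Player 0 wins from $(j,b)$ if and only if $b\in\mathrm{Sol}_f(\epsilon)_j$. If $f$ is given by a monotone Boolean circuit, any $\mathrm{Sol}_f(p)$ can be computed by solving one parity game of size linear in the circuit, with priorities among $0,\Omega_1,\dots,\Omega_n$.*

### 2.2 Types and Saturation

A *type* of kind $\eta'_1\to\dots\to\eta'_\ell\to\mathtt o$ has the form $\tau=\sigma_1\to\dots\to\sigma_\ell\to q$, abbreviated $\vec\sigma\to q$. Here $q\in Q$, and $\sigma_i$ is a set of types of kind $\eta'_i$. Subtyping is defined by $\vec\sigma\to q\le\vec\sigma'\to q$ if, for each $i$, every member of $\sigma_i$ has a subtype in $\sigma_i'$.

A *type environment* $\Gamma$ maps variables to sets of types. We also view it as a set of bindings $h:\tau$. The judgment $\Gamma\vdash\varphi:\tau$ is generated by these rules.

- A variable $h$ has every type in $\Gamma(h)$.
- A disjunctive (conjunctive) formula has type $q$ if $\psi:q'$ for some (every) child $(\psi,q')$ at $q$.
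- $\lambda X.\varphi$ has type $\sigma\to\tau$ if $\Gamma[X\mapsto\sigma]\vdash\varphi:\tau$.
- $\varphi\,\varphi'$ has type $\tau$ if $\varphi:\sigma\to\tau$ and $\varphi'$ has every type in $\sigma$.
- If $\varphi:\tau$ and $\tau\le\tau'$, then $\varphi:\tau'$.

In the *typability game* $\mathbf{TG}(\mathcal L,\mathcal E)$, player 0 moves from $F_j:\tau$ to an environment $\Gamma'$ with $\Gamma'\vdash\varphi_j:\tau$, and player 1 picks a binding of $\Gamma'$. Priorities and winning conditions are those of Fact 1. The *subgame* $\mathbf{SG}(\mathcal L,\mathcal E,\Gamma)$ has only the bindings of $\Gamma$ and the initial binding $F_1:q_0$, and requires $\Gamma'\subseteq\Gamma$. A binding is *winning* if player 0 wins from it. A game is winning if its initial binding is.

**Theorem 1 ([14]).** *$\mathcal L\models\mathcal E$ if and only if $\mathbf{TG}(\mathcal L,\mathcal E)$ is winning.*

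A subgame restricts only player 0, so a winning subgame also implies $\mathcal L\models\mathcal E$.

We next recall saturation. Starting from $F_1$, rewrite subformulas $F_j\,\chi_1\cdots\chi_\ell$ that lie under connectives only to $[\vec\chi/\vec X]\psi_j$. For the $i$-th parameter $X_i$ of $F_j$, let $\mathit{Flow}(X_i)$ be the set of arguments $\chi_i$ of all such redexes that arise. Fix any $\mathit{Flow}'\supseteq\mathit{Flow}$. Then $\mathrm{Sat}(\mathcal L,\mathcal E)$ is the least $\Gamma$ containing:

- $F_j:\emptyset\to\dots\to\emptyset\to q$, for all $q$ and all $j$ with $\alpha_j=\nu$;
- $F_j:\vec\sigma\to q$, whenever $\Gamma[\vec X\mapsto\vec\sigma]\vdash\psi_j:q$ and, for each nonempty $\sigma_i$, the variable $X_i$ occurs in $\psi_j$ and some $\chi\in\mathit{Flow}'(X_i)$ has all types of $\sigma_i$ under $\Gamma$.

**Theorem 2 ([12]).** *$\mathcal L\models\mathcal E$ if and only if $\mathbf{SG}(\mathcal L,\mathcal E,\mathrm{Sat}(\mathcal L,\mathcal E))$ is winning.*

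A set $\sigma$ of types denotes the least value that has all of them:
$$\lfloor\sigma\rfloor(\vec d)=\{q\mid \text{some }\vec\sigma\to q\in\sigma\text{ has }\lfloor\sigma_i\rfloor\sqsubseteq d_i\text{ for all }i\}.$$
We write $\lfloor\tau\rfloor$ for $\lfloor\{\tau\}\rfloor$, and extend such notation pointwise to tuples and environments. By monotonicity,
$$\lfloor\sigma\rfloor\sqsubseteq d\iff q\in d(\lfloor\vec\sigma\rfloor)\text{ for all }\vec\sigma\to q\in\sigma.\tag{1}$$

The next lemma is the familiar completeness of intersection types (cf. [6, 14]).

**Lemma 1.** *If $\varphi$ is fixpoint-free and $\lfloor\tau\rfloor\sqsubseteq[\![\varphi]\!]\lfloor\Gamma\rfloor$, then $\Gamma\vdash\varphi:\tau$.*

*Proof.* We first prove two facts by induction on kinds.

(a) If $\lfloor\vec\sigma\to q\rfloor\sqsubseteq\lfloor\sigma\rfloor$, then $\sigma$ contains a subtype of $\vec\sigma\to q$. Indeed, by (1), $\sigma$ contains some $\vec\sigma'\to q$ with $\lfloor\sigma'_i\rfloor\sqsubseteq\lfloor\sigma_i\rfloor$ for all $i$. Apply the induction hypothesis to the members of $\sigma_i'$.

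(b) Every $d$ equals $\lfloor\sigma\rfloor$ for $\sigma=\{\tau\mid\lfloor\tau\rfloor\sqsubseteq d\}$. Indeed, if $q\in d(\vec e)$, write $e_i=\lfloor\sigma_i\rfloor$. Then $\vec\sigma\to q\in\sigma$, so $q\in\lfloor\sigma\rfloor(\vec e)$.

Now use induction on $\varphi$. Variables are handled by (a), abstractions by (1), and compound formulas directly. For $\varphi'\varphi''$, choose $\sigma$ with $\lfloor\sigma\rfloor=[\![\varphi'']\!]\lfloor\Gamma\rfloor$ by (b). Then $\lfloor\sigma\to\tau\rfloor\sqsubseteq[\![\varphi']\!]\lfloor\Gamma\rfloor$ by (1), and the induction hypothesis gives the premises of the application rule. ∎

## 3 A Demand-Driven Algorithm for HFL Model Checking

We first define the parameter $N$, and then the algorithm. The algorithm does not need to know $N$.

### 3.1 The Calls of an Instance

**Long forms and slots.** We eta-expand the right-hand sides. For a variable $h$ and a formula $\chi=h\,\chi_1\cdots\chi_m$ that expects $r$ further arguments, put
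$$\chi^\sharp=\lambda Y_1\ldots Y_r.\;h\,\chi_1^\sharp\cdots\chi_m^\sharp\,Y_1^\sharp\cdots Y_r^\sharp,$$
with fresh $Y_i$. The operation commutes with constants and connectives. Replacing each $\psi_j$ by $\psi_j^\sharp$ preserves its meaning and increases the size polynomially. In Sections 3 and 4, $\varphi_j$ denotes this *long form*, except in the judgment $\vdash$ and in the subgame.

Every propositional subformula $M$ is now either compound or a full application $h\,U_1\cdots U_\ell$ with $\ell\ge0$. Each argument $U_i$, like each $\varphi_j$, is an abstraction $\lambda\vec Y.M'$, possibly with no binders.

A *slot* is a position in the kind of a fixpoint variable. Each $F_j$ is a slot of kind $\eta_j$. If $s$ has kind $\eta'_1\to\dots\to\eta'_\ell\to\mathtt o$, then $s.i$ is a slot of kind $\eta'_i$, and $s$ is its parent. There are at most $|\mathcal E|$ slots, and a slot has strictly smaller order than its parent. Variables and abstractions receive slots as follows.

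- The variable $F_j$ and the abstraction $\varphi_j$ have slot $F_j$.
- The $i$-th binder of an abstraction with slot $s$ has slot $s.i$.
- In $h\,U_1\cdots U_\ell$, if $h$ has slot $s$, then $U_i$ has slot $s.i$.

**Approximants.** The empty prefix is an *approximant prefix*. Let $\theta$ be an approximant prefix of length $j-1$. Let $d_0$ be the least element of $D_{\eta_j}$ if $\alpha_j=\mu$, and the greatest element otherwise. Put
$$d_{t+1}=[\![\varphi_j]\!]\,\mathrm{Sol}(\theta,d_t).\tag{2}$$
Then every $(\theta,d_t)$ is an approximant prefix. Define
$$\Theta_j=\{\mathrm{Sol}(\theta)\mid\theta\text{ is an approximant prefix of length }j\}.$$
These are the environments in which nested fixpoint iteration evaluates $\varphi_j$. They are the semantic counterpart of the finite unfoldings used in the proof of [12].

**Definition 1 (Calls).** We define sets $\mathrm{Calls}(s)$ of pairs $(\vec d,q)$, a set of *active* pairs $(U,\rho)$, and a set of *visited* triples $(M,\rho,q)$. They are the least sets satisfying these rules.

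- **(C1)** $((),q_0)\in\mathrm{Calls}(F_1)$, and $(\varphi_j,\rho)$ is active for every $j$ and $\rho\in\Theta_j$.
- **(C2)** If $(\lambda\vec Y.M,\rho)$ is active with slot $s$, and $(\vec d,q)\in\mathrm{Calls}(s)$, then $(M,\rho[\vec Y\mapsto\vec d],q)$ is visited.
- **(C3)** Let $(M,\rho,q)$ be visited, with $M$ disjunctive (conjunctive), and let $(M',q')$ be a child at $q$. If all earlier children are false (true) under $\rho$, then $(M',\rho,q')$ is visited.
- **(C4)** If $(h\,U_1\cdots U_\ell,\rho,q)$ is visited and $h$ has slot $s$, then each $(U_i,\rho)$ is active, and $(([\![U_1]\!]\rho,\dots,[\![U_\ell]\!]\rho),q)\in\mathrm{Calls}(s)$.

The rules describe lazy evaluation with short-circuit connectives. Rule (C2) adds one thing: every function active at a slot is run on every call of that slot.

**Definition 2 (The Parameter $N$).** Calls $(\vec d,q),(\vec d',q')\in\mathrm{Calls}(s)$ are *equivalent* if $q=q'$ and
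$$q''\in d_i(\vec e)\iff q''\in d'_i(\vec e)\qquad\text{for all }i\text{ and all }(\vec e,q'')\in\mathrm{Calls}(s.i).$$
Let $N(s)$ be the number of equivalence classes in $\mathrm{Calls}(s)$. Let $N_i$ be the sum of $N(s)$ over the slots of order $i$, and put $N=N(\mathcal L,\mathcal E)=\sum_iN_i$.

At a fixed order $k$, the number of all argument tuples is at most $k$-fold exponential in the input size, and hence so is $N$. It can be far smaller. Suppose that arities are at most $r$, and that each argument position of each slot takes at most $w\ge1$ values in calls. Then
$$N\le|\mathcal E|\cdot|Q|\cdot w^r,\tag{3}$$
whatever the order.

**Example 1.** Consider
$$S=_\nu F\,A;\quad F=_\nu\lambda f.\,f(\langle b\rangle\mathtt{true})\land F\,(W f);\quad W=_\nu\lambda g\,x.\,g\,(g\,x);\quad A=_\nu\lambda y.\langle a\rangle y.$$
It says that a path labeled $a^{2^i}b$ exists for every $i$. Suppose that the $a$-transitions form one cycle through all $m$ states. Unfolding passes infinitely many different formulas to $F$, and the table of a single one of them has $2^m$ entries. However, induction on (C1)–(C4) shows that every functional argument in a call is a rotation of the cycle, and every propositional argument is a rotation of $[\![\langle b\rangle\mathtt{true}]\!]$. Thus $N=O(m^3)$ by (3). ∎

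### 3.2 The Algorithm

**Definition 3 (Table).** A *table* $T$ assigns to each slot $s$ a set $T(s)$ of types of its kind, such that $\sigma_i\subseteq T(s.i)$ whenever $\vec\sigma\to q\in T(s)$. A *row* at $s$ is a subset of $T(s)$.

A row asserts that a value has the types in the row and lacks the other types of $T(s)$. A type in $T(s)$ is stored as a state together with one bit vector over each $T(s.i)$.

**Definition 4 (Lower and Upper Judgments).** Fix $T$, and let $\Gamma$ map variables to rows at their slots. We define $\Gamma\vdash^-M:q$ and $\Gamma\vdash^+M:q$ by induction on $M$. For an abstraction with slot $s$, put
$$\mathrm{row}^\pm(\lambda\vec Y.M,\Gamma)=\{\vec\sigma\to q\in T(s)\mid\Gamma[\vec Y\mapsto\vec\sigma]\vdash^\pm M:q\}.$$
Each judgment holds of a disjunctive (conjunctive) formula if it holds of some (every) child. For $M=h\,U_1\cdots U_\ell$, where $h$ has slot $s$:

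- $\Gamma\vdash^-M:q$ *holds* if and only if some $\vec\sigma\to q\in\Gamma(h)$ has $\sigma_i\subseteq\mathrm{row}^-(U_i,\Gamma)$ for all $i$;
- $\Gamma\vdash^+M:q$ *fails* if and only if some $\vec\sigma\to q\in T(s)\setminus\Gamma(h)$ has $\mathrm{row}^+(U_i,\Gamma)\subseteq\sigma_i$ for all $i$.

We call $(M,q)$ *undecided* under $\Gamma$ if the two judgments disagree. An abstraction is undecided if its two rows differ.

By induction, both judgments are monotone in $\Gamma$. Hence $f_j^\pm(\Gamma)=\mathrm{row}^\pm(\varphi_j,\Gamma)$ defines two equation systems over the lattices $2^{T(F_j)}$. We write $\mathrm{Sol}^-$ and $\mathrm{Sol}^+$ for their solution operators. Let $\Gamma_T=\{F_j:\tau\mid1\le j\le n,\ \tau\in T(F_j)\}$.

**Algorithm 1.**

```
T(s) := ∅ for every slot s;  T(F_1) := {q_0}
loop                                              (one round)
    if q_0 ∈ Sol⁻(ε)_1 then return ("yes", Γ_T)
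    if q_0 ∉ Sol⁺(ε)_1 then return ("no", Γ_T)
    (s, τ) := Descend(ε)
    T(s) := T(s) ∪ {τ}
    T(s') := ∅ for every proper ancestor s' of s

Descend(p):
    j := length(p) + 1
    x := ∅ if α_j = μ, and T(F_j) otherwise
    loop
        if Sol⁻(p,x) ≠ Sol⁺(p,x) then return Descend((p,x))
        Γ := Sol⁻(p,x)
        if φ_j is undecided under Γ then return Enter(φ_j, Γ)
        x := row⁻(φ_j, Γ)

Enter(λY_1…Y_r.M, Γ):
    choose σ_1→…→σ_r→q in exactly one of its two rows under Γ
    return Locate(M, Γ[Y_1↦σ_1, …, Y_r↦σ_r], q)

Locate(M, Γ, q):
    if M is compound then
        return Locate(M', Γ, q') for the first undecided child (M', q')
    let M = h U_1 … U_l
    if some U_i is undecided under Γ then return Enter(U_i, Γ)
    return (slot of h, row⁻(U_1,Γ) → … → row⁻(U_l,Γ) → q)
```

The ancestors of $s$ are emptied because their types were formed without the test that $\tau$ represents.

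**Theorem 3 (Correctness and Complexity).** *Let $\mathcal L$ be a finite LTS, let $\mathcal E$ be an HES of order $k$ with $n$ equations, and let $N=N(\mathcal L,\mathcal E)$. Algorithm 1 terminates, and the following hold.*

1. *It answers "yes" if and only if $\mathcal L\models\mathcal E$. For the returned environment, $\mathbf{SG}(\mathcal L,\mathcal E,\Gamma_T)$ is winning if and only if $\mathcal L\models\mathcal E$.*
2. *In every round, the table has at most $N$ types in total. In particular, $|\Gamma_T|\le N$.*
3. *There are at most $\prod_{i=0}^k(N_i+1)\le(N+1)^{k+1}$ rounds.*
4. *A round solves at most $2(N+n+1)$ parity games, with priorities among $0,\Omega_1,\dots,\Omega_n$. The size of these games and the remaining work of a round are bounded by a polynomial in $|\mathcal L|+|\mathcal E|+N$ that is independent of order, arity and alternation.*

Parity games are solvable in polynomial time for a bounded number of priorities, and in quasi-polynomial time in general [9]. This gives the following bounds.

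**Corollary 1.** *For every fixed $k$, model checking for HESs of order at most $k$ takes time quasi-polynomial in $|\mathcal L|+|\mathcal E|+N$. It takes time polynomial in this quantity if the number of $\mu/\nu$ alternations is bounded, or if a polynomial-time parity game solver is used.*

Such a solver is given in the recent preprint [10, Theorem 1], which refines a search procedure due to OpenAI. None of our proofs depends on that preprint.

## 4 Correctness of the Algorithm

We first show that every table gives sound estimates. We then show that the tables built by the algorithm describe actual calls, which bounds their size.

### 4.1 Soundness of the Estimates

Fix a table $T$. For a row $\sigma$ at $s$, define by induction on the kind of $s$
$$\lceil\sigma\rceil(\vec d)=Q\setminus\{q\mid\text{some }\vec\sigma\to q\in T(s)\setminus\sigma\text{ has }d_i\sqsubseteq\lceil\sigma_i\rceil\text{ for all }i\},$$
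where $\sigma_i$ is read as a row at $s.i$. This is monotone in $\vec d$. Both $\lfloor\sigma\rfloor$ and $\lceil\sigma\rceil$ are monotone in $\sigma$. The value $\lfloor\emptyset\rfloor$ is least and $\lceil T(s)\rceil$ is greatest. Dually to (1),
$$d\sqsubseteq\lceil\sigma\rceil\iff q\notin d(\lceil\vec\sigma\rceil)\text{ for all }\vec\sigma\to q\in T(s)\setminus\sigma.\tag{4}$$

**Lemma 2.**

1. *Let $\lfloor\Gamma\rfloor\sqsubseteq\rho$. Then $\Gamma\vdash^-M:q$ implies $q\in[\![M]\!]\rho$, and $\lfloor\mathrm{row}^-(U,\Gamma)\rfloor\sqsubseteq[\![U]\!]\rho$.*
2. *Let $\rho\sqsubseteq\lceil\Gamma\rceil$. Then $q\in[\![M]\!]\rho$ implies $\Gamma\vdash^+M:q$, and $[\![U]\!]\rho\sqsubseteq\lceil\mathrm{row}^+(U,\Gamma)\rceil$.*

*Proof.* We use simultaneous induction on $M$ and $U$. Compound formulas are immediate.

Let $U=\lambda\vec Y.M$ have slot $s$. For part 1, take $\vec\sigma\to q\in\mathrm{row}^-(U,\Gamma)$. The induction hypothesis for $\Gamma[\vec Y\mapsto\vec\sigma]$ and $\rho[\vec Y\mapsto\lfloor\vec\sigma\rfloor]$ gives $q\in([\![U]\!]\rho)(\lfloor\vec\sigma\rfloor)$. Now apply (1). For part 2, take $\vec\sigma\to q\in T(s)\setminus\mathrm{row}^+(U,\Gamma)$. The hypothesis for $\rho[\vec Y\mapsto\lceil\vec\sigma\rceil]$ gives $q\notin([\![U]\!]\rho)(\lceil\vec\sigma\rceil)$. Now apply (4).

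Let $M=h\,U_1\cdots U_\ell$. For part 1, let $\vec\sigma\to q$ witness the lower judgment. Then $q\in\rho(h)(\lfloor\vec\sigma\rfloor)$ by (1), and
$$\lfloor\sigma_i\rfloor\sqsubseteq\lfloor\mathrm{row}^-(U_i,\Gamma)\rfloor\sqsubseteq[\![U_i]\!]\rho.$$
Thus $q\in[\![M]\!]\rho$. For part 2, let $\vec\sigma\to q$ witness the failure of the upper judgment. Then $q\notin\rho(h)(\lceil\vec\sigma\rceil)$ by (4), and
$$[\![U_i]\!]\rho\sqsubseteq\lceil\mathrm{row}^+(U_i,\Gamma)\rceil\sqsubseteq\lceil\sigma_i\rceil.$$
Thus $q\notin[\![M]\!]\rho$. ∎

**Lemma 3.** *Let $p$ be a prefix of rows and $\theta$ a prefix of values of the same length. If $\lfloor p\rfloor\sqsubseteq\theta$, then $\lfloor\mathrm{Sol}^-(p)\rfloor\sqsubseteq\mathrm{Sol}(\theta)$. If $\theta\sqsubseteq\lceil p\rceil$, then $\mathrm{Sol}(\theta)\sqsubseteq\lceil\mathrm{Sol}^+(p)\rceil$.*

*Proof.* We use downward induction on the length. Length $n$ is trivial. For length $j-1$, put
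$$g^\pm(x)=f^\pm_j(\mathrm{Sol}^\pm(p,x)),\qquad G(d)=[\![\varphi_j]\!]\,\mathrm{Sol}(\theta,d).$$
Let $x^\pm$ and $d^*$ be their $\alpha_j$-fixpoints. By the induction hypothesis, it suffices to prove $\lfloor x^-\rfloor\sqsubseteq d^*$ for the first claim, and $d^*\sqsubseteq\lceil x^+\rceil$ for the second.

Assume $\lfloor p\rfloor\sqsubseteq\theta$. By the induction hypothesis and Lemma 2, $\lfloor x\rfloor\sqsubseteq d$ implies $\lfloor g^-(x)\rfloor\sqsubseteq G(d)$.

- If $\alpha_j=\mu$, start from $\lfloor\emptyset\rfloor\sqsubseteq d^*$ and iterate $g^-$. This gives $\lfloor x^-\rfloor\sqsubseteq d^*$.
- If $\alpha_j=\nu$, then $\lfloor x^-\rfloor\sqsubseteq G(\lfloor x^-\rfloor)$, so $\lfloor x^-\rfloor\sqsubseteq d^*$ by the Knaster–Tarski theorem.

Assume $\theta\sqsubseteq\lceil p\rceil$. In the same way, $d\sqsubseteq\lceil x\rceil$ implies $G(d)\sqsubseteq\lceil g^+(x)\rceil$.

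- If $\alpha_j=\nu$, start from $d^*\sqsubseteq\lceil T(F_j)\rceil$ and iterate $g^+$.
- If $\alpha_j=\mu$, then $G(\lceil x^+\rceil)\sqsubseteq\lceil x^+\rceil$, so $d^*\sqsubseteq\lceil x^+\rceil$. ∎

### 4.2 Progress of the Algorithm

**Definition 5 (Faithful Table).** A value $d$ *realizes* a row $\sigma$, written $d\Vdash\sigma$, if $\lfloor\sigma\rfloor\sqsubseteq d\sqsubseteq\lceil\sigma\rceil$. A call $(\vec d,q)$ realizes $\vec\sigma\to q$ if $d_i\Vdash\sigma_i$ for all $i$. A table $T$ is *faithful* if, for every $s$, each type in $T(s)$ is realized by a member of $\mathrm{Calls}(s)$.

**Lemma 4.** *If $T$ is faithful, then $|T(s)|\le N(s)$ for every slot $s$.*

*Proof.* Let $d\Vdash\sigma$ at a slot $s'$, and let $(\vec e,q)$ realize $\tau=\vec\sigma\to q\in T(s')$. We claim that
$$q\in d(\vec e)\iff\tau\in\sigma.\tag{5}$$
If $\tau\in\sigma$, then $q\in d(\lfloor\vec\sigma\rfloor)\subseteq d(\vec e)$ by (1). Otherwise $q\notin d(\lceil\vec\sigma\rceil)\supseteq d(\vec e)$ by (4).

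Now take distinct types $\vec\sigma\to q$ and $\vec\sigma'\to q'$ in $T(s)$, realized by calls $(\vec d,q)$ and $(\vec d',q')$. If $q\ne q'$, these calls are inequivalent. Otherwise, for some $i$, some $\tau\in T(s.i)$ lies in exactly one of $\sigma_i$ and $\sigma_i'$. By faithfulness, $\tau$ is realized by some $(\vec e,q'')\in\mathrm{Calls}(s.i)$. By (5), $q''$ lies in exactly one of $d_i(\vec e)$ and $d_i'(\vec e)$. Again the calls are inequivalent. ∎

Call $(s,\vec\sigma\to q)$ a *missing type* if each $\sigma_i$ is a row at $s.i$, the type $\vec\sigma\to q$ is realized by a member of $\mathrm{Calls}(s)$, and it does not belong to $T(s)$.

**Lemma 5.** *Let $T$ be faithful and $\rho\Vdash\Gamma$.*

1. *If $(U,\rho)$ is active and $U$ is undecided under $\Gamma$, then* Enter$(U,\Gamma)$ *returns a missing type.*
2. *If $(M,\rho,q)$ is visited and $(M,q)$ is undecided under $\Gamma$, then* Locate$(M,\Gamma,q)$ *returns a missing type.*

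*Proof.* By Lemma 2, the lower judgment implies truth under $\rho$, and truth implies the upper judgment. So at an undecided pair the lower judgment fails and the upper one holds. At any other pair, both agree with the truth. We proceed by induction on the formula, counting an abstraction as larger than its body.

Let $U=\lambda\vec Y.M$ have slot $s$, and let $\vec\sigma\to q$ be the type chosen by Enter. By faithfulness, some $(\vec d,q)\in\mathrm{Calls}(s)$ realizes it. Hence $\rho[\vec Y\mapsto\vec d]\Vdash\Gamma[\vec Y\mapsto\vec\sigma]$, and $(M,\rho[\vec Y\mapsto\vec d],q)$ is visited by (C2). By the choice of the type, $(M,q)$ is undecided under $\Gamma[\vec Y\mapsto\vec\sigma]$. The induction hypothesis applies.

Let $M$ be disjunctive. The lower judgment fails for all children and the upper one holds for some child, so an undecided child exists. Both judgments fail for every child before the first undecided one, so those children are false under $\rho$. By (C3), the first undecided child is visited, and the induction hypothesis applies.

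Let $M$ be conjunctive. The upper judgment holds for all children and the lower one fails for some child. The children before the first undecided one are therefore true, and we conclude in the same way.

Let $M=h\,U_1\cdots U_\ell$, where $h$ has slot $s$. Each $(U_i,\rho)$ is active by (C4). If some $U_i$ is undecided, the induction hypothesis applies. Otherwise, let $\sigma_i$ be the common lower and upper row of $U_i$. Lemma 2 gives $[\![U_i]\!]\rho\Vdash\sigma_i$, so the returned type $\tau=\vec\sigma\to q$ is realized by the call supplied by (C4).

It remains to show $\tau\notin T(s)$. If $\tau\in\Gamma(h)$, the lower judgment holds for $(M,q)$. If $\tau\in T(s)\setminus\Gamma(h)$, the upper judgment fails. Both are impossible because $(M,q)$ is undecided. ∎

The next lemma shows that it suffices to follow one branch in the tree of approximant prefixes.

**Lemma 6.** *Let $T$ be faithful, and let $\theta$ be an approximant prefix with $\theta\Vdash p$. If $\mathrm{Sol}^-(p)\ne\mathrm{Sol}^+(p)$, then* Descend$(p)$ *returns a missing type. Its loop at equation $j$ runs at most $|T(F_j)|+1$ times.*

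*Proof.* We use downward induction on the length of $p$. At length $n$ the two solutions are equal, so let the length be $j-1<n$. Let $x_0,x_1,\dots$ be the successive values of $x$, and let $d_t$ be as in (2). We show that $d_t\Vdash x_t$ whenever iteration $t$ is reached. This holds for $t=0$, since the least value realizes $\emptyset$ and the greatest value realizes $T(F_j)$.

Assume $d_t\Vdash x_t$. If $\mathrm{Sol}^-(p,x_t)\ne\mathrm{Sol}^+(p,x_t)$, the induction hypothesis applies with the approximant prefix $(\theta,d_t)$.

Otherwise, let $\Gamma$ be their common value and put $\rho=\mathrm{Sol}(\theta,d_t)$. Lemma 3 gives $\rho\Vdash\Gamma$. Since $\rho\in\Theta_j$, the pair $(\varphi_j,\rho)$ is active. If $\varphi_j$ is undecided, Lemma 5 applies. If it is not, both its rows equal $x_{t+1}$, and Lemma 2 gives $d_{t+1}=[\![\varphi_j]\!]\rho\Vdash x_{t+1}$.

We now bound the loop. As long as it continues, $x_{t+1}=g^-(x_t)=g^+(x_t)$, with $g^\pm$ as in Lemma 3. Thus the $x_t$ are the fixpoint iterates of both functions, and they form a chain. If $x_{t+1}=x_t$, then $x_t$ is the $\alpha_j$-fixpoint of both. Then
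$$\mathrm{Sol}^-(p)=\mathrm{Sol}^-(p,x_t)=\mathrm{Sol}^+(p,x_t)=\mathrm{Sol}^+(p),$$
contrary to the assumption. The chain is therefore strict, and it has at most $|T(F_j)|+1$ members. ∎

**Lemma 7.** *Every round starts with a faithful table. If the round does not return,* Descend *produces a missing type.*

*Proof.* The initial table is faithful by (C1). Suppose that a round starts with a faithful table and does not return. Then $\mathrm{Sol}^-(\epsilon)\ne\mathrm{Sol}^+(\epsilon)$, so Lemma 6 gives a missing type $(s,\tau)$.

The update changes $T$ only at $s$ and its proper ancestors. The proper ancestors become empty, so Definitions 3 and 5 require nothing of them. Let $s'$ be any other slot, possibly $s$ itself. The table is unchanged at all proper descendants of $s'$. Whether the arguments of a type at $s'$ are rows, and whether a given call realizes the type, depend only on those descendants. Hence all surviving types, and the new type $\tau$, satisfy both definitions after the update. ∎

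### 4.3 Proof of the Main Theorem

*Proof of Theorem 3.* Part 2 follows from Lemmas 4 and 7.

For part 3, let $t_i$ be the total number of types at slots of order $i$ at the start of a round. Then $0\le t_i\le N_i$. An update at a slot of order $i$ increases $t_i$ by one and empties only slots of greater order. So $(t_0,\dots,t_k)$ strictly increases in the lexicographic order. This bounds the number of rounds and proves termination.

For part 1, apply Lemma 3 to the empty prefix. Since $F_1$ has kind $\mathtt o$, it is not a proper ancestor of any slot, and so $q_0\in T(F_1)$ throughout. A "yes" answer gives
$$q_0\in\lfloor\mathrm{Sol}^-(\epsilon)_1\rfloor\subseteq\mathrm{Sol}(\epsilon)_1,$$
and a "no" answer gives
$$q_0\notin\lceil\mathrm{Sol}^+(\epsilon)_1\rceil\supseteq\mathrm{Sol}(\epsilon)_1.$$
Thus the answer is correct.

After "no", no subgame is winning, by Theorem 1. After "yes", player 0 wins the game of Fact 1 for $f^-$ from $(1,q_0)$. Each of her moves there is a $\Gamma\subseteq\Gamma_T$ with $\tau\in\mathrm{row}^-(\varphi_j,\Gamma)$. Lemma 2 gives $\lfloor\tau\rfloor\sqsubseteq[\![\varphi_j]\!]\lfloor\Gamma\rfloor$. The long form has the same meaning as the original right-hand side, so by Lemma 1 the move is legal in $\mathbf{SG}(\mathcal L,\mathcal E,\Gamma_T)$. The same strategy therefore wins that subgame.

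For part 4, the two initial tests need two solutions. By Lemma 6, Descend needs at most $2\sum_j(|T(F_j)|+1)\le2(N+n)$ more. By Fact 1, it suffices to give monotone circuits of polynomial size for $f^\pm$. Their inputs are the bits "$\tau\in\Gamma(F_j)$".

In a long form, the free $\lambda$-bound variables of any subformula come from at most two abstractions. Indeed, the body of the expansion of an original subformula mentions only the parameters of the equation and its own new binders. The body of the expansion of a new variable $Y$ mentions only $Y$ and its own new binders. The binders of one abstraction always receive the arguments of a single type in the table. So each subformula is evaluated under at most $N^2$ assignments to its free $\lambda$-bound variables.

Introduce one gate for each propositional subformula, each such assignment and each state. A bit of $\mathrm{row}^\pm(U,\Gamma)$ is then a gate for the body of $U$. A compound formula is a disjunction or conjunction of the gates of its children. For $h\,U_1\cdots U_\ell$ at $q$, the lower and upper judgments are
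$$\bigvee_{\vec\sigma\to q\in T(s)}\Big(\vec\sigma\to q\in\Gamma(h)\ \land\bigwedge_{i,\ \tau'\in\sigma_i}\tau'\in\mathrm{row}^-(U_i,\Gamma)\Big),$$
$$\bigwedge_{\vec\sigma\to q\in T(s)}\Big(\vec\sigma\to q\in\Gamma(h)\ \lor\bigvee_{i,\ \tau'\in T(s.i)\setminus\sigma_i}\tau'\in\mathrm{row}^+(U_i,\Gamma)\Big).$$
Both expressions are monotone and have size $O(N^2)$. The bits of $\Gamma(h)$ are inputs if $h$ is a fixpoint variable, and constants otherwise. The circuits can thus be built in polynomial time, with a degree independent of $\mathcal E$. Enter and Locate need one evaluation of the circuits and follow one path in a formula. ∎

## 5 Comparison with Saturation, and Limits

Put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. We use the following hardness result.

**Fact 2 ([4]).** *For each $k\ge1$ there is a fixed HES $\mathcal H$ of order $k$ such that deciding $\mathcal L_0\models\mathcal H$, given $\mathcal L_0$, is $k$-EXPTIME hard.*

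In [4] this is stated for HFL formulas. Negation elimination [16], encoding atomic propositions by actions, and $\lambda$-lifting give the form above without raising the order. By the time hierarchy theorem, the problem cannot be solved in time $\exp_{k-1}(|\mathcal L_0|^{O(1)})$.

### 5.1 A Lower Bound for Saturation

Saturation can be optimized by discarding subsumed types, and our lower bound allows for this. Call $\Gamma'\subseteq\Gamma$ a *pruning* of $\Gamma$ if, whenever $F:\tau$ is winning in $\mathbf{SG}(\mathcal L,\mathcal E,\Gamma)$, some $F:\tau'$ with $\tau'\le\tau$ is winning in $\mathbf{SG}(\mathcal L,\mathcal E,\Gamma')$. Every environment is a pruning of itself.

**Theorem 4 (Separation).** *For each $k\ge1$ there are an HES $\mathcal E$ of order $k$ and a class $\mathcal K$ of LTSs with the following properties.*

1. *$N(\mathcal L,\mathcal E)=O(|Q|)$ for $\mathcal L\in\mathcal K$. Hence Algorithm 1 runs in polynomial time on these instances.*
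2. *For any choice of $\mathit{Flow}'\supseteq\mathit{Flow}$, no algorithm computes a pruning of $\mathrm{Sat}(\mathcal L,\mathcal E)$ for all $\mathcal L\in\mathcal K$ in time $\exp_{k-1}(|\mathcal L|^{O(1)})$.*

The reason is that saturation also derives types for arguments weaker than those actually passed. We make the actual call easy and a weaker call hard.

*Proof.* Take $\mathcal H$ from Fact 2. Give each $F_j$ two new leading parameters $Y_j,Z_j$ of kind $\mathtt o$. Throughout its body, make the replacements
$$F_i\mapsto F_i\,Y_j\,Z_j,\qquad\langle a\rangle\psi\mapsto\langle a\rangle(Y_j\land\psi),\qquad[a]\psi\mapsto[a](Z_j\lor\psi).$$
Call the result $\mathcal H^\dagger$. With fresh actions $y$ and $z$, put
$$\mathcal E=(S=_\mu F_1\,\mathtt{true}\,\mathtt{true};\ \mathcal H^\dagger),\qquad\mathcal E'=(S=_\mu F_1\,(\langle y\rangle\mathtt{true})\,(\langle z\rangle\mathtt{true});\ \mathcal H^\dagger).$$

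Let $\mathcal L_0$ be an LTS over the actions of $\mathcal H$, with state set $Q_0$. Form $\mathcal L$ by adding:

- a new state $*$;
- a transition $q\xrightarrow{a}*$ for every $q\in Q_0\cup\{*\}$ and every action $a$ of $\mathcal H$;
- a $y$-loop on each state of $Q_0$, and a $z$-loop on $*$.

Let $\mathcal K$ consist of all such $\mathcal L$. In $\mathcal E'$ the new parameters are passed on unchanged and denote $Q_0$ and $\{*\}$. With these values, the guarded modalities act on $Q_0$ exactly as the original modalities do in $\mathcal L_0$. Hence
$$\mathcal L\models\mathcal E'\iff\mathcal L_0\models\mathcal H.\tag{6}$$

*Part 1.* Let $\mathcal L_1$ have one state $\bullet$ and a loop for each action of $\mathcal H$. Relate values over $\mathcal L$ to values over $\mathcal L_1$ as follows. At kind $\mathtt o$, relate $\emptyset$ to $\emptyset$ and $Q$ to $\{\bullet\}$. Relate two functions if they map related arguments to related results.

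Every state of $\mathcal L$ has a successor under each action occurring in $\mathcal E$. So the constants and connectives of $\mathcal E$ preserve the relation, as do application and abstraction. Least elements are related, and so are greatest elements. Iterating in lockstep shows that corresponding approximants and solutions are related. By induction on (C1)–(C4), every value in a call, an active pair or a visited triple is related to some value over $\mathcal L_1$.

Consider two calls at one slot that have the same state and whose arguments are related to the same values over $\mathcal L_1$. They are equivalent, since the tests in Definition 2 also use related values and the relation is one-to-one at kind $\mathtt o$. The number of values over $\mathcal L_1$ depends only on $\mathcal E$. Thus $N=O(|Q|)$. Since $\mathcal E$ is fixed, Corollary 1 gives polynomial time.

*Part 2.* Let $\Gamma=\mathrm{Sat}(\mathcal L,\mathcal E)$, and let $\Gamma^\circ$ be $\mathrm{Sat}(\mathcal L,\mathcal E')$ computed with exact flows. Replacing $\langle y\rangle\mathtt{true}$ and $\langle z\rangle\mathtt{true}$ by $\mathtt{true}$ preserves typings. It also maps reductions of $\mathcal E'$ to reductions of $\mathcal E$, and hence flow formulas to flow formulas. The variable $S$ occurs neither in $\mathcal H^\dagger$ nor in a flow formula of $\mathcal E'$. By induction on the saturation, every binding of $\Gamma^\circ$ for a variable of $\mathcal H^\dagger$ therefore belongs to $\Gamma$.

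Call a binding $F_1:\sigma_1\to\sigma_2\to q_0$ *good* if $\sigma_1\subseteq Q_0$ and $\sigma_2\subseteq\{*\}$. Good bindings are closed under taking subtypes. An environment gives the body of $S$ in $\mathcal E'$ the type $q_0$ exactly when it contains a good binding. From a good binding, player 0 never needs a binding of $S$, and the games for $\mathcal E$ and $\mathcal E'$ agree on all other bindings.

Let $\Gamma'$ be a pruning of $\Gamma$. We claim that $\mathcal L_0\models\mathcal H$ if and only if a good binding is winning in $\mathbf{SG}(\mathcal L,\mathcal E,\Gamma')$.

- If $\mathcal L_0\models\mathcal H$, then by (6) and Theorem 2 a good binding is winning in $\mathbf{SG}(\mathcal L,\mathcal E',\Gamma^\circ)$. It is then winning in $\mathbf{SG}(\mathcal L,\mathcal E,\Gamma)$, and a good subtype of it is winning in the subgame for $\Gamma'$.
- Conversely, a good binding that is winning in the subgame for $\Gamma'$ is winning in $\mathbf{TG}(\mathcal L,\mathcal E')$. So $S:q_0$ is winning there, and Theorem 1 and (6) give $\mathcal L_0\models\mathcal H$.

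This criterion can be checked in time polynomial in $|\mathcal L|$ and the size of $\Gamma'$. Since $\mathcal E$ is fixed, nested iteration computes the winning bindings with polynomially many type checks, by Fact 1. A formula $h\,\chi_1\cdots\chi_r$ has type $\tau$ exactly when the environment gives $h$ a type $\sigma_1\to\dots\to\sigma_r\to\tau'$ such that $\tau'\le\tau$ and each $\chi_i$ has all types of $\sigma_i$. A check thus involves only states and subexpressions of the given types, and takes polynomial time by dynamic programming.

An algorithm as in part 2 would therefore decide $\mathcal L_0\models\mathcal H$ in time $\exp_{k-1}(|\mathcal L_0|^{O(1)})$, which is impossible. ∎

Saturation may still be faster on other inputs. For instance, it stops at once when no type is derivable, however large $N$ is. Running the two algorithms in lockstep keeps the time bound of Corollary 1 and costs at most a constant factor more than saturation.

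### 5.2 The Approximants Must Be Counted

Define $N^\infty$ like $N$, but with every $\Theta_j$ replaced by $\{\mathrm{Sol}(\epsilon)\}$. It counts only the calls made at the final values of the fixpoints.

**Theorem 5.** *For each $k\ge1$ there is an HES $\mathcal E$ of order $k$ such that, for every function $g$, no algorithm decides $\mathcal L\models\mathcal E$ in time $g(N^\infty)\cdot\exp_{k-1}(|\mathcal L|^{O(1)})$.*

*Proof.* Take $\mathcal H$ from Fact 2 and a fresh action $u$. Obtain $\mathcal E$ by replacing each body $\psi_j$ by $S\lor\psi_j$ and prepending the equation $S=_\mu\langle u\rangle F_1$. Obtain $\mathcal L$ from $\mathcal L_0$ by adding a $u$-loop at $q_0$.

When $S$ denotes $\emptyset$, the other equations have their original solution. So the first iterate of $S$ is $\emptyset$ if $\mathcal L_0\not\models\mathcal H$, and $\{q_0\}$ otherwise. In both cases it is the least fixpoint. Hence $\mathcal L\models\mathcal E$ if and only if $\mathcal L_0\models\mathcal H$.

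In the positive case, evaluation of $S\lor\psi_1$ at $q_0$ under $\mathrm{Sol}(\epsilon)$ stops at the first disjunct. The only calls are those of $S$ and $F_1$ at $q_0$, so $N^\infty=2$. Given an algorithm as in the statement, run it for the time it allows when $N^\infty=2$, and answer "no" if it has not stopped. This decides $\mathcal L_0\models\mathcal H$ in time $\exp_{k-1}(|\mathcal L_0|^{O(1)})$, which is impossible. ∎

## 6 Related Work

The typability game is due to Kobayashi, Lozes and Bruse [14]. Hosoi, Kobayashi and Tsukada [12] restricted it to a subgame, building on saturation algorithms for higher-order recursion schemes [7, 20]. We keep their notion of subgame and their use of approximants in the analysis. We replace backward saturation and flow analysis by a forward search for missing types.

The worst-case complexity was determined by Axelsson, Lange and Somla [4]. The fixed-parameter polynomial bound of [14] requires the LTS and the kinds to be bounded. The analogous bounds for recursion schemes, such as that of Parys [17], likewise treat the automaton and the arity as parameters. Our bound can be polynomial in the size of the LTS as well, as (3) shows.

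Evaluating a fixpoint only where it is needed goes back to the minimal function graphs of Jones and Mycroft [13]. Axelsson and Lange [3] applied this idea to order-1 HFL. Bruse et al. [8] extended it to all orders, but localize only the fixpoints and store the values of $\lambda$-bound variables as full functions. In Example 1, one such value has $2^m$ entries, while Algorithm 1 runs in polynomial time. Rosendahl [19] represents higher-order arguments by partial function graphs and obtains a terminating iteration for least fixpoints. Our rows are partial graphs in that sense.

Three further ideas have precedents. Ramsay, Neatherway and Ong [18] maintain acceptance and rejection types together when checking recursion schemes against trivial automata. Grumberg, Lange, Leucker and Shoham [11] refine an abstraction for the $\mu$-calculus by solving two parity games and locating the cause of an indefinite answer. The counting argument of Lemma 4 follows Angluin's bound on the distinct rows of an observation table [1]. What we add is the descent of Lemmas 5 and 6, which keeps every table entry tied to an actual call at all orders and under arbitrary alternation, and the resulting complexity bound.

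## 7 Conclusion

We have given a type-based HFL model checking algorithm that keeps at most $N$ types. For each fixed order, it takes time polynomial in the input size and $N$, apart from solving parity games of polynomial size. Saturation admits no such bound, even with exact flows and pruning by subtyping.

The exponent in Theorem 3 depends on the order only because an update empties the ancestors of a slot. We do not know whether a single polynomial suffices for all orders. An experimental comparison with saturation also remains to be done.
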